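\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{Centrality and shape comparisons in a tree-structured\\
Poisson Markov random field: short proofs by percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Markov random field on a tree, the risk of the total depends on how the vertices are arranged. For the family with identical Poisson marginals built by binomial thinning, C\^ot\'e, Cossette and Marceau proved two comparison theorems under a stochastic dominance criterion. One orders the pairs formed by a component and the total in the supermodular order. The other orders the totals before and after moving a branch in the convex order. We give short, self-contained proofs of both, for arbitrary edge parameters in $[0,1]$. The field is a Poisson superposition of bond percolation clusters, and each theorem follows by changing one term in a sum over clusters. As by-products, the criterion is necessary for the supermodular ordering to hold at every Poisson mean, and, when all edge parameters are equal, every generalized tree shift increases the total in the convex order.
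\end{abstract}

\noindent\textbf{Keywords:} undirected graphical models, multivariate Poisson distributions, bond percolation, network centrality, supermodular order, convex order.

\section{Introduction}

A failure in a power grid or an infection in a population seldom stays where it began. It spreads along the available links, so that the numbers of events recorded at different sites are dependent. Markov random fields (MRFs) describe such dependence by a graph. \citet{CCM25} constructed a family of MRFs on trees, denoted by $\mathbb{MPMRF}$, in which events arise at vertices and propagate along edges, while every component keeps the same Poisson distribution. Since the marginals are fixed, the effect of the tree can be studied on its own.

\bigskip

\citet{CCM24} undertook this study by way of two questions, which may be put as follows:
\begin{align}
&\text{When is one component more strongly tied to the total than another?}\tag{Q1}\label{Q1}\\
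&\text{When does moving a branch of the tree make the total riskier?}\tag{Q2}\label{Q2}
\end{align}
Their two main results, Theorems~2 and~3 of that paper, answer both questions by one criterion: an event started at one vertex should reach stochastically more vertices than an event started at the other. The conclusion is a supermodular ordering for \eqref{Q1} and a convex ordering for \eqref{Q2}. Our purpose is to give simpler proofs of these results, which are Theorems~\ref{th:sm} and~\ref{th:cx} below.

\bigskip

The original proofs are the only ones we know of. For \eqref{Q1}, the authors compute joint generating functions under two rootings and match them through a root-invariance theorem. They then split off a common compound Poisson factor by a total variation decomposition, and compare the remaining jumps with the mass-transfer theorem of \citet{MS15}. For \eqref{Q2}, they start from the answer to \eqref{Q1} and carry the supermodular order through the moved branch, one generation at a time. This uses the Markov property, three closure results from \citet{SS07}, and a theorem of \citet{M97}.

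\bigskip

We replace these steps by one observation. Keep each edge of the tree independently, with its propagation probability. Then the mean number of events that reach exactly a given set of vertices is proportional to the probability that this set is a connected component, or \emph{cluster}, of what remains. An expectation involving one event thus becomes a sum over clusters. Singling out a vertex, or attaching a branch to it, changes exactly one term of this sum, and the change is monotone in the size of that vertex's cluster. Each theorem thereby reduces to one identity, and neither proof uses the other. The only result they take for granted is the splitting property of the Poisson distribution.

\bigskip

Several ingredients have precedents. The decomposition of the field into independent events is in \citet{CCM25} and in Lemma~1 of \citet{CCM24}. The product formula in \eqref{eq:rate} is the equal-means case of the common-shock rates in Proposition~2.7 of \citet{CCDM24}. Percolation is a familiar way to describe binary Markov chains on trees; see Section~2.3 of \citet{F25}. Comparing compound Poisson vectors through their jumps is standard \citep{BBM08}, and is also the last step of the original answer to \eqref{Q1}. We prove what we need of these facts. Our contribution is to read the shock rates as cluster probabilities and to derive from them the identities \eqref{eq:sm} and \eqref{eq:cx}.

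\bigskip

Section~\ref{s:model} presents the model and its clusters. We treat \eqref{Q1} in Section~\ref{s:centrality} and \eqref{Q2} in Section~\ref{s:shape}. An elementary lemma on random sums is proved in Appendix~\ref{s:appendix}.

\section{Tree-structured Poisson MRFs and their clusters}
\label{s:model}

Let $\T=(\V,\mathcal{E})$ be a tree with $d$ vertices, let $\lambda>0$, and let $\boldsymbol{\alpha}=(\alpha_e,\,e\in\mathcal{E})\in[0,1]^{d-1}$. Choose a root $r$, and write $\pa(j)$ for the parent and $\mathrm{ch}(j)$ for the set of children of a vertex $j$. Put $\theta_r=1$ and $\theta_j=1-\alpha_{(\pa(j),j)}$ for $j\neq r$. Following \citet{CCM25}, we write $\boldsymbol{N}=(N_j,\,j\in\V)\sim\mathrm{MPMRF}(\lambda,\boldsymbol{\alpha},\T)$ if
\begin{equation}
N_r=L_r,\qquad N_j=L_j+\alpha_{(\pa(j),j)}\circ N_{\pa(j)},\quad j\neq r.
\label{eq:model}
\end{equation}
Here $L_j\sim\mathrm{Poisson}(\lambda\theta_j)$, and the binomial thinning $\alpha\circ n$ is a sum of $n$ Bernoulli$(\alpha)$ random variables. All the Poisson and Bernoulli random variables are independent. The total is $M=\sum_{j\in\V}N_j$.

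\bigskip

In \emph{bond percolation} on $\T$, each edge $e$ is open with probability $\alpha_e$ and closed otherwise, independently of the other edges. The \emph{clusters} are the vertex sets of the components formed by the open edges, isolated vertices included. They form a random partition $\Cl$ of $\V$. We define
\[
H_v=\text{the number of vertices in the cluster of }v,\qquad v\in\V.
\]
This is the random variable denoted by $H_v^{\T_v}$ in \citet{CCM24}. Indeed, root the tree at $v$, and let $\eta_j$ be the probability generating function of the number of vertices, $j$ included, reached from $j$ by open paths leading away from the root. By independence,
\[
\eta_j(t)=t\prod_{i\in\mathrm{ch}(j)}\bigl(1-\alpha_{(j,i)}+\alpha_{(j,i)}\eta_i(t)\bigr),
\]
which is the recursion that defines the generating function $\eta_v$ of $H_v^{\T_v}$ there.

\begin{lem}[Cluster representation]
\label{lem:cluster}
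Let $\boldsymbol{N}\sim\mathrm{MPMRF}(\lambda,\boldsymbol{\alpha},\T)$, let $c=\sum_{j\in\V}\theta_j=d-\sum_{e\in\mathcal{E}}\alpha_e$, and let $K\sim\mathrm{Poisson}(\lambda c)$. There are i.i.d.\ random subsets $A,A_1,A_2,\ldots$ of $\V$, independent of $K$, such that
\begin{equation}
\boldsymbol{N}\stackrel{d}{=}\sum_{i=1}^{K}\bigl(\ind{j\in A_i},\,j\in\V\bigr)
\label{eq:compound}
\end{equation}
and, for every real function $f$ on the subsets of $\V$,
\begin{equation}
c\,\E[f(A)]=\E\Bigl[\sum_{C\in\Cl}f(C)\Bigr].
\label{eq:cluster}
\end{equation}
\end{lem}

\begin{proof}
Read \eqref{eq:model} as follows. At each vertex $j$, $L_j$ events are born. An event present at a vertex crosses each edge $e$ leading to a child with probability $\alpha_e$, independently of everything else, and $N_j$ counts the events present at $j$. Call the set of vertices at which an event is present its \emph{range}. By Poisson splitting, we may generate the $L_j$ from $K$ events that choose their birthplaces independently, vertex $j$ having probability $\theta_j/c$. Their ranges $A_i$ are i.i.d., and \eqref{eq:compound} holds.

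Let $W$ be a nonempty connected set of vertices, and let $j$ be its vertex nearest to the root. An event has range $W$ exactly when it is born at $j$, crosses every edge inside $W$, and crosses no edge from $W$ to a child outside $W$. The only other edge leaving $W$ is $(\pa(j),j)$, and $\theta_j$ is the probability that this edge is closed; if $j=r$, there is no such edge and $\theta_j=1$. Hence
\begin{equation}
c\Pr(A=W)=\prod_{e\text{ inside }W}\alpha_e\prod_{e\text{ leaving }W}(1-\alpha_e)=\Pr(W\in\Cl).
\label{eq:rate}
\end{equation}
For any other set $W$, both probabilities vanish. Multiplying by $f(W)$ and summing over $W$ gives \eqref{eq:cluster}.
\end{proof}

The root does not appear in \eqref{eq:rate}, so the distribution of $\boldsymbol{N}$ does not depend on it.

\section{Centrality: a percolation perspective}
\label{s:centrality}

Question \eqref{Q1} concerns the pairs $(N_v,M)$, which \citet{CCM24} call \emph{synecdochic}. Two stochastic orders are involved. For random variables with finitely many values, $X\preceq_{st}Y$ means that $\E[g(X)]\le\E[g(Y)]$ for every nondecreasing $g$ or, equivalently, that $\Pr(X\ge k)\le\Pr(Y\ge k)$ for every $k$.

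\begin{deff}[Supermodular order]
A function $\zeta:\mathbb{R}^2\to\mathbb{R}$ is \emph{supermodular} if $y\mapsto\zeta(x',y)-\zeta(x,y)$ is nondecreasing whenever $x\le x'$. We write $\boldsymbol{X}\preceq_{sm}\boldsymbol{Y}$ if $\E[\zeta(\boldsymbol{X})]\le\E[\zeta(\boldsymbol{Y})]$ for every supermodular $\zeta$ for which both expectations exist.
\end{deff}

\begin{theorem}[Theorem~2 of \citealp{CCM24}]
\label{th:sm}
Let $\boldsymbol{N}\sim\mathrm{MPMRF}(\lambda,\boldsymbol{\alpha},\T)$ with $\lambda>0$ and $\boldsymbol{\alpha}\in[0,1]^{d-1}$, and let $v,w\in\V$. If $H_v\preceq_{st}H_w$, then $(N_v,M)\preceq_{sm}(N_w,M)$.
\end{theorem}

\begin{proof}
By \eqref{eq:compound}, $(N_v,M)$ is distributed as a sum of $K$ independent copies of $(\ind{v\in A},|A|)$, and likewise for $w$. Random sums preserve the order (Lemma~\ref{lem:sums} in Appendix~\ref{s:appendix}), so it suffices to compare single summands.

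Let $\zeta$ be supermodular, so that $g(k)=\zeta(1,k)-\zeta(0,k)$ is nondecreasing. Exactly one cluster contains $v$, and its size is $H_v$. Therefore \eqref{eq:cluster} gives
\begin{equation}
c\,\E\bigl[\zeta(\ind{v\in A},|A|)\bigr]=\E\Bigl[\sum_{C\in\Cl}\zeta(0,|C|)\Bigr]+\E[g(H_v)].
\label{eq:sm}
\end{equation}
The first term on the right does not depend on $v$, and $\E[g(H_v)]\le\E[g(H_w)]$ by hypothesis.
\end{proof}

Clusters also make the criterion easier to check.

\begin{ex}
Let $v$ be a leaf and $w$ its neighbor. If the edge $(v,w)$ is open, then $H_v=H_w$. Otherwise $H_v=1\le H_w$. Thus $(N_v,M)\preceq_{sm}(N_w,M)$ for all parameter values. For a star, this is the ordering displayed numerically in Example~1 of \citet{CCM24}.
\end{ex}

The criterion cannot be weakened if the ordering is to hold for every value of the mean.

\begin{prop}
Fix $\T$, $\boldsymbol{\alpha}$ and $v,w\in\V$. If $(N_v,M)\preceq_{sm}(N_w,M)$ for every $\lambda>0$, then $H_v\preceq_{st}H_w$.
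\end{prop}

\begin{proof}
Condition on $K$ in \eqref{eq:compound} and apply \eqref{eq:cluster}. As $\lambda\to0$,
\[
\Pr(N_v\ge1,\,M\ge k)=\lambda c\Pr(v\in A,\,|A|\ge k)+O(\lambda^2)=\lambda\Pr(H_v\ge k)+O(\lambda^2),
\]
and likewise for $w$. Since $(x,y)\mapsto\ind{x\ge1,\,y\ge k}$ is supermodular, the left side is no larger for $v$ than for $w$. Divide by $\lambda$ and let $\lambda\to0$.
\end{proof}

\section{Tree-shape comparisons}
\label{s:shape}

We turn to \eqref{Q2}, where totals on different trees are compared by their variability.

\begin{deff}[Convex order]
We write $X\preceq_{cx}Y$ if $\E[\varphi(X)]\le\E[\varphi(Y)]$ for every convex $\varphi:\mathbb{R}\to\mathbb{R}$ for which both expectations exist.
\end{deff}

Theorem~3 of \citet{CCM24} is the case $m=1$ of the next result. Moving several branches at once requires no extra argument.

\begin{theorem}
\label{th:cx}
Let $\tau^*$ be a subtree of $\T$ containing $v$ and $w$, and suppose that the edges joining $\tau^*$ to the rest of $\T$ are $(u_1,v),\ldots,(u_m,v)$. Form $\T'$ and $\boldsymbol{\alpha}'$ by replacing each $(u_i,v)$ with an edge $(u_i,w)$ having the same parameter. Let $M$ and $M'$ be the totals under $\mathrm{MPMRF}(\lambda,\boldsymbol{\alpha},\T)$ and $\mathrm{MPMRF}(\lambda,\boldsymbol{\alpha}',\T')$, with $\lambda>0$ and $\boldsymbol{\alpha}\in[0,1]^{d-1}$. Let $H_v^*$ and $H_w^*$ be the sizes of the clusters of $v$ and $w$ within $\tau^*$ alone. If $H_v^*\preceq_{st}H_w^*$, then $M\preceq_{cx}M'$.
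\end{theorem}

\begin{proof}
The constant $c$ is the same for both trees. By \eqref{eq:compound}, $M$ and $M'$ are distributed as sums of $K$ independent copies of $|A|$ and $|A'|$, where $A'$ is the random set of Lemma~\ref{lem:cluster} for $\T'$. By Lemma~\ref{lem:sums}, it suffices to show that $|A|\preceq_{cx}|A'|$.

Use the same percolation on both trees, each moved edge keeping its state. Let $B$ be the number of vertices outside $\tau^*$ that are joined to $\tau^*$ by an open path. It depends only on edges not in $\tau^*$, so it is independent of $(H_v^*,H_w^*)$. List the clusters of $\tau^*$ alone, together with the clusters of $\T$ that do not meet $\tau^*$. Adding the $B$ vertices to the cluster of $v$ turns this list into the clusters of $\T$. Adding them to the cluster of $w$ turns it into the clusters of $\T'$.

Let $\varphi$ be convex, and let $R$ be the sum of $\varphi(|C|)$ over the list. Since $B\ge0$, the function $g(k)=\E[\varphi(k+B)]-\varphi(k)$ is nondecreasing. By \eqref{eq:cluster},
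\begin{equation}
c\,\E[\varphi(|A|)]=\E\bigl[R+\varphi(H_v^*+B)-\varphi(H_v^*)\bigr]=\E[R]+\E[g(H_v^*)].
\label{eq:cx}
\end{equation}
In the same way, $c\,\E[\varphi(|A'|)]=\E[R]+\E[g(H_w^*)]$, which is at least as large by hypothesis.
\end{proof}

We close with an application to the \emph{generalized tree shift} of \citet{C10}. Let $v$ and $w$ be distinct vertices such that all interior vertices of the path between them have degree two. The shift detaches from $v$ all its neighbors off this path and attaches them to $w$. At the end of their Section~4, \citet{CCM24} exhibit a shift for which their one-branch criterion fails, and suggest that the convex ordering should hold nonetheless. Theorem~\ref{th:cx} confirms this.

\begin{cor}
Fix $\lambda>0$, and give all edges the same parameter $\alpha\in[0,1]$. If $\T'$ is obtained from $\T$ by a generalized tree shift, then $M\preceq_{cx}M'$.
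\end{cor}

\begin{proof}
Let $\tau^*$ consist of the path from $v$ to $w$ and the branches attached at $w$ in $\T$. Let $P_v$ and $P_w$ be the sizes of the clusters of $v$ and $w$ within the path alone. Let $D$ be the number of vertices of $\tau^*$ off the path that are joined to $w$ by open edges. Reflecting the path shows that $P_v\stackrel{d}{=}P_w$, and $D$ is independent of $(P_v,P_w)$. Hence
\[
H_v^*\le P_v+D\stackrel{d}{=}P_w+D=H_w^*,
\]
and Theorem~\ref{th:cx} applies.
\end{proof}

The corollary concerns the convex order itself. It does not assert that the two trees are comparable in the tree-shape partial order of \citet{CCM24}, which is generated by one-branch moves.

\section{Conclusion}

Both comparison theorems for $\mathbb{MPMRF}$ follow from the cluster formula \eqref{eq:cluster}. The formula also explains why they share a criterion. In \eqref{eq:sm} and in \eqref{eq:cx}, the chosen vertex enters only through the expectation of a nondecreasing function of its cluster size. Supermodularity makes this function nondecreasing in the first case, and convexity does so in the second.

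\appendix

\section{A lemma on random sums}
\label{s:appendix}

The following fact is standard, and its supermodular case appears as Lemma~2 of \citet{CCM24}. We include the usual replacement argument.

\begin{lem}
\label{lem:sums}
Let $\preceq$ be $\preceq_{sm}$ or $\preceq_{cx}$, and suppose that $X\preceq Y$, where $X$ and $Y$ take finitely many values. Let $X_1,X_2,\ldots$ be copies of $X$, let $Y_1,Y_2,\ldots$ be copies of $Y$, and let $K$ be a count random variable, all independent. Then $\sum_{i=1}^K X_i\preceq\sum_{i=1}^K Y_i$.
\end{lem}

\begin{proof}
Let $f$ be supermodular or convex, according to the order. Every translate $f(z+\cdot)$ has the same property. For $1\le i\le n$, conditioning on $Z=Y_1+\cdots+Y_{i-1}+X_{i+1}+\cdots+X_n$ therefore gives $\E[f(Z+X_i)]\le\E[f(Z+Y_i)]$, both sides being finite sums. Chaining these $n$ inequalities yields
\[
\E[f(X_1+\cdots+X_n)]\le\E[f(Y_1+\cdots+Y_n)].
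\]
Multiply by $\Pr(K=n)$ and sum over $n\ge0$. This gives the inequality for the random sums whenever both expectations exist.
\end{proof}

\end{document}
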